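# MUON WITH WEIGHT NOISE ATTAINS THE OPTIMAL COMPUTE SCALING LAW FOR PINNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The loss of physics-informed neural networks (PINNs) trained with Scaled MUON has been observed to fall as a power of compute, measured as parameters times steps. We prove such a law, with the best possible exponent. Consider a linear elliptic equation of order $k$ on the $d$-dimensional torus, with variable coefficients and a solution in $H^s$. We train one dense matrix with $P$ entries in a Fourier-feature $\mathrm{ReLU}^p$ network with a structured random initialization. MUON with annealed weight noise reaches loss $\tilde O(P^{-2(s-k)/d})$ in $O(\log^3P)$ steps, although the condition number grows polynomially. At compute $\mathsf C$ the loss is therefore $\tilde O(\mathsf C^{-2(s-k)/d})$. No fixed-depth $\mathrm{ReLU}^p$ network has a better exponent, whatever the optimizer. On the linearization of the same network, stable Euclidean methods reach less than four fifths of it. The proof rests on a general fact about orthogonalization: with weight noise, it removes arbitrary ill-conditioning on one side of a weight matrix.

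## 1 INTRODUCTION

PINNs solve a partial differential equation (PDE) by minimizing its residual over a neural network (Raissi et al., 2019). Their approximation and statistical errors obey optimal power laws when the loss is minimized globally (Lu et al., 2022). These laws leave out the cost of reaching the minimum. A larger network resolves higher frequencies, the loss becomes worse conditioned, and the extra steps can consume the gain.

The paper *Unveiling Scaling Laws of PINNs under Non-Euclidean Geometry*, cited below as [USL], proposes that steepest descent in the spectral norm removes this obstacle. It trains wide PINNs with Scaled MUON and fits a power law to the loss as a function of
$$\mathsf C=(\text{trainable parameters})\times(\text{steps}).$$
Its theorems concern expressivity and gradient size, so the law itself remains empirical. This leaves a basic question:

*Can orthogonalized updates use all the parameters of a PINN in a number of steps that barely grows with width, and which exponent results?*

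We answer it for a network with one trained dense layer, with one addition to the optimizer: gradients are evaluated at randomly perturbed weights.

| Method | Worst-case loss at compute $\mathsf C$, up to logarithms |
|---|---|
| MUON with weight noise (Theorem 1) | at most $\mathsf C^{-2(s-k)/d}$ |
| Any optimizer, any fixed-depth $\mathrm{ReLU}^p$ network (Theorem 2) | at least $\mathsf C^{-2(s-k)/d}$ |
| Stable Euclidean methods, linearized network (Theorem 3) | at least $\mathsf C^{-2\theta(s-k)/d}$, with $\theta<4/5$ |

Table 1: Scaling laws proved in this paper.

### 1.1 RELATED WORKS

**Optimization for PINNs.** De Ryck et al. (2024) and Rathore et al. (2024) trace slow training to the conditioning of the differential operator and use explicit preconditioning. Lu, Zhang & Lin (2026) analyze a MUON variant under a Polyak–Łojasiewicz assumption.

**Theory of MUON.** MUON orthogonalizes matrix gradients (Carlson et al., 2015; Jordan et al., 2024). Xu, Li & Lu (2026) study how its smoothness constant depends on width. Ma et al. (2026) prove condition-number-free convergence for specific problems, including matrix factorization. For least squares with minibatch noise, Paquette et al. (2026) find a gain of the square root of the condition number. Our Theorem 4 removes the condition number from any starting point and needs only approximate one-sided structure. The idea that gradient responses to random perturbations reveal a preconditioner is due to earlier work (Dauphin et al., 2015; Li, 2018), where the preconditioner is estimated and stored.

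**Neural scaling laws.** Networks of width $m$ with hand-picked weights achieve error about $m^{-2s/d}$ (Lu et al., 2021). For deep networks trained by gradient flow, Welper (2023) proves rates slower than $m^{-s/d}$. Liu, Mao & Xu (2025) obtain optimal rates for shallow networks with fixed inner weights. None of these results gives an optimal law in compute.

### 1.2 Contribution

- We prove that MUON with weight noise trains a PINN to the **optimal error for its parameter count in polylogarithmically many steps**.
- We show that the resulting **compute exponent is sharp**, and that stable Euclidean methods miss it.
- We prove **linear convergence at a rate independent of the condition number** for a general class of matrix quadratics.

**Notations.** For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Operators acting on matrices carry the norm induced by $\|\cdot\|_F$, and an $r\times r$ matrix acts by left multiplication. If $G=U\Sigma V^*$ is a reduced singular value decomposition, then $\mathrm{signm}(G)=UV^*$. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\Lambda$ for the Fourier multiplier $\langle\xi\rangle^k$. Constants in $\lesssim$ and $\asymp$ do not depend on the width.

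## 2 OVERVIEW OF THE MODEL

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry its uniform probability measure. Let $\mathcal D=\sum_{|\beta|\le k}a_\beta(x)\partial^\beta$ have smooth real coefficients and satisfy
$$\|\mathcal Dv\|_{L^2}\asymp\|v\|_{H^k}.\tag{1}$$
Every injective elliptic operator qualifies. An example is $-\nabla\cdot A(x)\nabla+V(x)$ with $A\succ0$ and $V>0$. For $f=\mathcal Du^*$, the PINN loss is
$$\mathcal L(u)=\tfrac12\|\mathcal Du-f\|_{L^2}^2\asymp\|u-u^*\|_{H^k}^2.$$

**Network.** Let $\sigma(z)=\max(z,0)^p$ with an integer $p\ge k+1$, and put
$$s_p=p+\tfrac{d-1}2,\qquad a=s_p-k>\tfrac d2.$$
Let $L$ be odd and $m=L^d$. The feature vector $\phi(x)\in\mathbb R^m$ lists the real orthonormal Fourier basis with frequencies $|j|_\infty<L/2$. The trained matrix $W\in\mathbb R^{r\times m}$ has rows $w_0,\dots,w_N$, where $r=N+1=\lfloor m/\log^3m\rfloor$. Thus $P=rm$.

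Hidden neuron $i$ has a fixed random *carrier* $b_i$. This is a combination of the real orthonormal Fourier basis with frequencies in $\{-1,0,1\}^d$, with independent $\mathcal N(0,3^{-d})$ coefficients. Put $\delta_i=\sigma'(b_i)$ and $\bar\delta_i=\int\delta_i$. The network is
$$u_W(x)=w_0\cdot S\phi(x)+\frac{\alpha}{\sqrt N}\sum_{i=1}^N\Big[\sigma\Big(b_i(Lx)+\frac{w_i\cdot\phi(x)}\alpha\Big)-\sigma(b_i(Lx))-\bar\delta_i\frac{w_i\cdot\phi(x)}\alpha\Big],\tag{2}$$
where $S$ multiplies frequency $j$ by $(L/\langle j\rangle)^k$.

This is a dense layer on Fourier features whose initial weights sit on $3^d$ extra features. Centering the slopes and adding a shortcut follows Raiko et al. (2012). The scale $\alpha$ keeps training near the linearization (Chizat et al., 2019). We minimize
$$F(W)=\mathcal L(u_W)+\frac\lambda2\sum_{i\ge1}|w_i|^2,\qquad\lambda=L^{2k}M^{-2a},\qquad M^d=\frac N{\log^{p+9}m}.\tag{3}$$

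### 2.1 SCALABILITY ISSUE

The linearization of (2) at $W=0$ is
$$JW=w_0\cdot S\phi+N^{-1/2}\sum_{i\ge1}\big(\delta_i(L\,\cdot)-\bar\delta_i\big)\,w_i\cdot\phi.\tag{4}$$
Every frequency is uniquely $\xi=Ln+j$ with $|j|_\infty<L/2$. The features supply $j$, and the harmonics of the neurons supply $n$. In this way a network of width $m$ reaches about $m^2$ frequencies.

The curvature at harmonic $n$ is of order $L^{2k}\langle n\rangle^{-2a}$. The condition number is therefore of order $M^{2a}$, which grows faster than $m$. Up to constants, however, the curvature depends only on $n$, which belongs to the row side of $W$. Orthogonalization can exploit this.

## 3 METHODOLOGY

---

**Algorithm 1** MUON with weight noise

**Require:** initial matrix $W_0$, noise level $\nu_0$, ratio $\gamma$, decay constant $c$

**for** $t=0,1,\dots,T-1$ **do**

1. Draw $Z_t\in\mathbb R^{r\times m}$ with independent $\mathcal N(0,1/m)$ entries.
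2. $G_t\leftarrow\nabla F(W_t+\nu_tZ_t)$
3. $W_{t+1}\leftarrow W_t-\gamma\nu_t\,\mathrm{signm}(G_t)$
4. $\nu_{t+1}\leftarrow\nu_t/(1+c\gamma)$

---

**Difference with Scaled MUON.** Step 3 is the hidden-layer update of [USL], with momentum zero and an exponentially decaying learning rate. The perturbation in step 2 is the only addition. The method uses one gradient per step and stores no curvature information.

## 4 THE SCALING LAW

**Theorem 1** (Compute Scaling Law). *There are positive constants $c,A_1,A_2,A_3$, depending only on $\mathcal D,d,p$, with the following property. Let $k<s\le s_p$ and $\|u^*\|_{H^s}\le1$. Run Algorithm 1 on (3) with*
$$W_0=0,\quad\gamma=c/\log^2m,\quad\nu_0=m^{A_1},\quad T=\lceil A_2\log^3m\rceil,\quad\alpha\ge m^{A_3}.$$
*Then $\mathsf C=PT\asymp m^2$, and with probability $1-O(1/m)$,*
$$\mathcal L(u_{W_T})\lesssim\Big(\frac{\mathsf C}{\log^{p+12}\mathsf C}\Big)^{-2(s-k)/d}.$$

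For fixed $p$, no hyperparameter depends on $s$. Every $s>k$ is covered by taking $p$ large enough. For second-order equations and $\mathrm{ReLU}^3$, the activation in the approximation theorem of [USL], the range is $2<s\le(d+5)/2$.

**Theorem 2** (Optimality). *Let $s>k$. Fix any features in $W^{k,\infty}(\mathbb T^d)$ and a $\mathrm{ReLU}^p$ architecture of bounded depth on them, with $P\ge2$ free weights and at most $P$ neurons. Shortcuts are allowed. Then*
$$\sup_{\|u^*\|_{H^s}\le1}\ \inf_{\text{weights}}\ \mathcal L\gtrsim(P\log P)^{-2(s-k)/d}.$$

Since $P\le\mathsf C$, no optimizer and no division of the budget between size and steps improves the exponent.

Let $F_{\rm lin}$ be (3) with $JW$ in place of $u_W$. Write $\mathcal H$ for its Hessian and $W^*$ for its minimizer. Call a method *stable Euclidean* if
$$W_T-W^*=\pi(\mathcal H)(W_0-W^*)$$
for a polynomial $\pi$ of degree at most $T$ with $\pi(0)=1$ and $|\pi|\lesssim1$ on $[0,\|\mathcal H\|]$. This includes gradient descent with steps at most $2/\|\mathcal H\|$, Nesterov's method and Chebyshev iteration.

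**Theorem 3** (Euclidean Methods). *Let $s>k$. With probability $1-O(1/m)$ over the carriers, every stable Euclidean method started at zero satisfies, up to a power of $\log m$,*
$$\sup_{\|u^*\|_{H^s}\le1}\mathcal L(JW_T)\gtrsim\mathsf C^{-2\theta(s-k)/d},\qquad\theta=\max\Big\{\frac12,\frac{2d}{2d+a}\Big\}<\frac45.$$

### 4.1 COST OF A STEP

We count compute as [USL] does, which omits the cost of quadrature and orthogonalization. Neither operation has to be exact. Theorem 1 remains true with polynomially many fresh uniform collocation points and $O(\log m)$ Newton–Schulz iterations per step (Appendix A.5). We do not claim an optimal count of floating-point operations.

## 5 WHY DOES THE SPECTRAL NORM REMOVE ILL-CONDITIONING?

If $X$ has orthonormal rows, then $\mathrm{signm}(HX)=X$ for every positive definite $H$. So orthogonalization cancels a one-sided Hessian exactly when the error has orthonormal rows. A wide Gaussian perturbation makes this nearly true at every step.

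For a positive definite operator $\mathcal H$ on $\mathbb R^{r\times m}$, and $Z$ as in Algorithm 1, define
$$H=\big(\mathbb E\,(\mathcal HZ)(\mathcal HZ)^\top\big)^{1/2}\in\mathbb R^{r\times r},\qquad\mathcal T=H^{-1}\mathcal H.$$
Call $\mathcal H$ *$\kappa$-one-sided* if
$$\|\mathcal T\|\le\kappa,\qquad\|e^{-\tau\mathcal T}\|\le\kappa e^{-\tau/\kappa}\quad\text{for all }\tau\ge0.\tag{5}$$
Nothing is assumed about the spectrum of $H$.

**Theorem 4** (Convergence Without a Condition Number). *Let $F$ be a quadratic with minimizer $W^*$ and a $\kappa$-one-sided Hessian $\mathcal H$. Put $\ell=\log(2r)$. There are $c,C>0$, depending only on $\kappa$, such that if*
$$m\ge Cr\ell^2,\qquad0<\gamma\le c/\ell^2,\qquad\nu_0\ge C\ell\,\|W_0-W^*\|_F,$$
*then with probability at least $1-CTe^{-r}$, Algorithm 1 satisfies*
$$\|W_t-W^*\|\le\nu_0(1+c\gamma)^{-t}\qquad\text{for all }t\le T.$$
*This remains true with errors of Frobenius norm at most $c\nu_t\lambda_{\min}(\mathcal H)/\ell$ in $G_t$ and at most $c/\ell$ in its sign. These error bounds are needed only when $\|W_t+\nu_tZ_t-W^*\|\le4\nu_t$.*

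For example, $F(W)=\frac12\|A(W-W^*)\|_F^2$ has $\kappa=1$ for every invertible $A$. **The error bound halves every $O(\log^2r)$ steps, however ill-conditioned $A$ is.**

**Why is noise needed?** In this example, let $W_0-W^*=ev^\top$. Without noise, the error stays of the form $e_tv^\top$ with $e_t$ in a Krylov space, for any learning rates and momentum. The classical lower bounds for gradient methods then apply (Nesterov, 2004), and they depend on the condition number. Noise without orthogonalization does not help either, since it leaves the mean iterate of gradient descent on a quadratic unchanged.

## 6 CONCLUSION

Orthogonalized updates with weight noise can make the number of training steps of a PINN almost independent of width, and this yields the optimal compute exponent. The result concerns linear periodic elliptic equations, a structured initialization and training near the linearization. It does not cover the noiseless experiments of [USL]. Boundary losses, nonlinear equations and momentum remain open.

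# A PROOF OF THE THEOREMS

## A.1 PRELIMINARY ON THE MATRIX SIGN

The following lemma combines relative perturbation of the polar factor (Li, 1997) with triangular truncation (Kwapień & Pełczyński, 1970).

**Lemma 1.** *Let $G\in\mathbb C^{r\times r}$ be invertible, and let $\|A-I\|,\|B-I\|\le\frac12$. With absolute constants,*
$$\|\mathrm{signm}(AGB)-\mathrm{signm}(G)\|\lesssim\log(2r)\,\big(\|A-I\|+\|B-I\|\big),$$
*and $B\mapsto\mathrm{signm}(GB)$ is $O(1)$-Lipschitz in the Frobenius norm on this ball.*

*Proof.* Let $G=U\,\mathrm{diag}(s_i)V^*$ move with velocity $\dot G=GY$, and put $Q=\mathrm{signm}(G)$. Differentiating the polar decomposition gives
$$U^*\dot QV=\Theta\circ Y'-(\Theta\circ Y')^*,\qquad Y'=V^*YV,\qquad\Theta_{ij}=\frac{s_i}{s_i+s_j},$$
where $\circ$ is the entrywise product. Hence $\|\dot Q\|_F\le2\|Y\|_F$.

If $\tau$ is random with $\mathbb P(\tau>u)=1/(1+u)$, then $\Theta_{ij}=\mathbb E\,\mathbf 1\{s_j<\tau s_i\}$. Each such pattern is a staircase. Repeated bisection of the rows splits it into $O(\log2r)$ families of rectangles, with disjoint rows and columns within each family. Restriction to one family does not increase the spectral norm. Hence $\|\dot Q\|\lesssim\log(2r)\|Y\|$.

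Taking adjoints covers $\dot G=YG$. Now integrate along line segments in $A$ and $B$. $\square$

For $H\succ0$ and symmetric $\Sigma$ with $\|\Sigma-I\|\le\frac12$, define
$$K(\Sigma)=(H\Sigma H)^{-1/2}H=\mathrm{signm}(H\Sigma^{1/2})\,\Sigma^{-1/2}.$$
Then $\mathrm{signm}(HX)=K(XX^\top)X$. Lemma 1 and the power series for $\Sigma^{\pm1/2}$ give, uniformly in $H$,
$$\|K(\Sigma)-I\|\lesssim\ell\,\|\Sigma-I\|,\qquad\|K(\Sigma)-K(\Sigma')\|_F\lesssim\|\Sigma-\Sigma'\|_F.\tag{6}$$

## A.2 PROOF OF THEOREM 4

Constants depend only on $\kappa$. Let $\varepsilon=c_1/\ell$. We first choose $c_1$ small, and then $c$ small and $C$ large.

**Step 1: normalization.** Put $x_t=(W_t-W^*)/\nu_t$ and $X_t=\mathcal T(x_t+Z_t)$. The exact gradient is $\nu_tHX_t$. Whenever $\|X_tX_t^\top-I\|\le\frac14$,
$$x_{t+1}=(1+c\gamma)\big(x_t-\gamma K(X_tX_t^\top)X_t-\gamma e_t\big),\tag{7}$$
where $e_t$ collects the errors. Since $H\succeq\lambda_{\min}(\mathcal H)I$, an admissible gradient error changes $X_t$ by at most $c/\ell$ in Frobenius norm. So (6) gives $\|e_t\|_F\lesssim c/\ell$.

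Define the Hilbert norm $|x|^2=\int_0^\infty\|e^{-\tau\mathcal T}x\|_F^2\,d\tau$. By (5) it is equivalent to $\|x\|_F$, and its inner product satisfies $2(x,\mathcal Tx)=\|x\|_F^2$. Hence, for some $c_0>0$ and all small $\gamma$,
$$|x-\gamma\mathcal Tx|\le(1-4c_0\gamma)|x|.\tag{8}$$

**Step 2: the noise.** The Gaussian matrix $\zeta=\mathcal TZ$ has covariance operator at most $\kappa^2/m$, and $\mathbb E\zeta\zeta^\top=I$. For a unit vector $v\in\mathbb R^r$, Bernstein's inequality gives $|v^\top\zeta\zeta^\top v-1|\le\varepsilon/2$ except with probability $2e^{-c'\varepsilon^2m}$. Take a $\frac14$-net of size $9^r$ and use $m\ge Cr\ell^2$. Together with the usual bound on $\|Z\|$, this shows that with probability $1-O(e^{-r})$,
$$\|\zeta\zeta^\top-I\|\le\varepsilon,\qquad\|Z\|\le3.\tag{9}$$

For fixed $Y\in\mathbb R^{r\times m}$ we have $\mathbb E\|Y\zeta^\top\|_F^2\le\kappa^2(r/m)\|Y\|_F^2$. Also, $\|Y\zeta^\top\|_F$ is $\kappa\|Y\|_F$-Lipschitz in $Z$. By Gaussian concentration,
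$$\|Y\zeta^\top\|_F\lesssim\sqrt{r/m}\,\|Y\|_F\tag{10}$$
holds both in expectation and with probability $1-e^{-r}$.

**Step 3: an auxiliary map.** Let $[X]_b$ denote $X$ with its singular values clipped at $b$. This is the Frobenius projection onto a symmetric convex set, so it is odd and 1-Lipschitz. Put
$$\tilde X=[\mathcal Tx]_\varepsilon+[\mathcal TZ]_2,\qquad E(x,Z)=\Big(K\big(I+[\tilde X\tilde X^\top-I]_{6\varepsilon}\big)-I\Big)\tilde X,$$
$$\Phi(x,Z)=(1+c\gamma)\big(x-\gamma\mathcal T(x+Z)-\gamma E(x,Z)\big).$$
If $\|\mathcal Tx\|\le\varepsilon$ and (9) holds, no clipping occurs, and $\Phi$ is the map (7) with $e_t=0$. The map $\Phi$ is odd in $(x,Z)$. By (6) it is $O(\gamma)$-Lipschitz in $Z$.

For two points $x,x'$, put $Y=[\mathcal Tx]_\varepsilon-[\mathcal Tx']_\varepsilon$. Expand the difference of the two Gram matrices $\tilde X\tilde X^\top$, and use $\|Y[\zeta]_2^\top\|_F\le\|Y\zeta^\top\|_F$. Then (6) gives
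$$\|E(x,Z)-E(x',Z)\|_F\lesssim\varepsilon\ell\,\|Y\|_F+\|Y\zeta^\top\|_F.$$
Combining this with (8) and (10), we get
$$|\Phi(x,Z)-\Phi(x',Z)|\le(1-c_0\gamma)|x-x'|,\tag{11}$$
both in expectation and with probability $1-e^{-r}$.

**Step 4: the auxiliary chain is small in spectral norm.** Let $y_0=0$ and $y_{t+1}=\Phi(y_t,Z_t)$. Oddness gives $\mathbb Ey_t=0$. We use the concentration argument for contracting chains of Djellout et al. (2004).

Let $h$ be a linear functional of norm $O(1)$, and let $i<t$. Iterating (11) in expectation shows that $\mathbb E[h(y_t)\mid Z_0,\dots,Z_i]$ is Lipschitz in $Z_i$, with constant $O(\gamma(1-c_0\gamma)^{t-i-1})$. The Doob martingale increments of $h(y_t)$ are therefore conditionally subgaussian. Their variance proxies sum to $O(\gamma/m)$.

Apply this to $h(y)=v^\top yw$ and $h(y)=v^\top(\mathcal Ty)w$, with $v,w$ in $\frac14$-nets of the unit spheres. With probability $1-O(e^{-m})$,
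$$\|y_t\|+\|\mathcal Ty_t\|\le O(\sqrt\gamma)\le\varepsilon/2.\tag{12}$$

**Step 5: comparison.** The pair $(x_t,y_t)$ is independent of $Z_t$. So with probability $1-CTe^{-r}$, the bounds (9) and (12) hold at every step, and so does (11) for this pair.

We show by induction that $\|x_t-y_t\|_F\le\varepsilon/(2\kappa)$. This holds at $t=0$ by the choice of $\nu_0$. If it holds at time $t$, then $\|\mathcal Tx_t\|\le\varepsilon$, $\|x_t\|\le1$ and $\|x_t+Z_t\|\le4$. Hence (7) applies, and
$$|x_{t+1}-y_{t+1}|\le(1-c_0\gamma)|x_t-y_t|+O(\gamma c/\ell).$$
Summing this recursion gives $|x_{t+1}-y_{t+1}|\lesssim(C^{-1}+c)/\ell$, which closes the induction. Thus $\|x_t\|\le1$ for all $t\le T$. $\square$

## A.3 HARMONICS OF THE HIDDEN NEURONS

Let $q=p-1$, let $b$ be a carrier, and let $\delta=\sigma'(b)$. Note that $2s_p=2q+1+d$. By stationarity, distinct Fourier coefficients of $\delta$ are orthogonal in $L^2(\mathbb P)$.

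**Lemma 2.** *For $n\ne0$ and $R\ge1$,*
$$\rho(n):=\mathbb E|\hat\delta(n)|^2\asymp\langle n\rangle^{-2s_p},\qquad\sum_{|n|\ge R}|\hat\delta(n)|^2\lesssim\|b\|_\infty^{2q}R^{-2q-1}.$$

*Proof.* Let $h_l$ be the normalized Hermite coefficients of $\sigma'$, and let $\varphi$ be the standard normal density. For $l>q$, integration by parts gives $|h_l|=p!\,|\varphi^{(l-q-1)}(0)|/\sqrt{l!}$. This vanishes when $l-q$ is even. Otherwise $h_l^2\asymp l^{-q-3/2}$ by Stirling's formula.

Let $\mu$ be uniform on $\{-1,0,1\}^d$. Mehler's formula gives $\rho(n)=\sum_{l\ge1}h_l^2\mu^{*l}(n)$. The standard random-walk bounds (Lawler & Limic, 2010) are
$$\mu^{*l}(n)\lesssim l^{-d/2}e^{-c'|n|^2/l},\qquad\mu^{*l}(n)\gtrsim l^{-d/2}\quad\text{for }l\ge C'|n|^2.$$
Summing over $l$ proves the first claim.

On each coordinate circle $b$ changes sign at most twice, so $\mathbf 1_{b>0}$ has total variation $O(1)$. For $|\beta|=q$, the function $g=\partial^\beta\delta=p\,\mathbf 1_{b>0}\,\partial^\beta(b^q)$ therefore has supremum and total variation $O(\|b\|_\infty^q)$. It follows that $\|g(\cdot+y)-g\|_{L^2}^2\lesssim\|b\|_\infty^{2q}|y|$. Average over $|y|\le1/R$ and apply Parseval's identity. $\square$

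From now on let
$$R^d=N/\log^{p+5}m,\qquad\epsilon=\log^{-2}m.$$
Since $a>d/2$, we have $(M/R)^a\le\epsilon$. Define two matrices with $N$ columns:
$$V_{ni}=\frac{\hat\delta_i(n)}{\sqrt{N\rho(n)}}\quad(0<|n|_\infty\le R),\qquad V'_{ni}=\frac{R^a\langle n\rangle^k\hat\delta_i(n)}{\sqrt N}\quad(|n|_\infty>R).$$

**Lemma 3.** *With probability $1-O(1/m)$, we have $\|VV^*-I\|\le\epsilon$ and $\|V'\|\lesssim1$.*

*Proof.* This is the usual leverage argument for random features (Bach, 2017). By Lemma 2, $\mathbb EVV^*=I$ and $\|\mathbb EV'V'^*\|\lesssim1$. Dyadic summation, using $k\le q$, bounds the squared norm of column $i$ of either matrix by $O(\|b_i\|_\infty^{2q}R^d/N)$.

With probability $1-O(1/m)$, all carriers satisfy $\|b_i\|_\infty\le C'\sqrt{\log m}$. Setting a column to zero when its carrier violates this bound changes the two expectations by $O(1/m)$. After this truncation, the rows of $V'$ with $|n|>m^{C''}$ have total Frobenius norm $O(1)$, for a large constant $C''$.

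Polynomially many rows remain, and the squared column norms are at most $B\lesssim\log^{-6}m$. The matrix Bernstein inequality (Tropp, 2015) bounds the deviation of each Gram matrix from its mean by $O(\sqrt{B\log m}+B\log m)=o(\epsilon)$, with probability $1-O(1/m)$. $\square$

## A.4 THE PINN HESSIAN IS ONE-SIDED

**Lemma 4.** *On the event of Lemma 3, and for large $m$, the Hessian $\mathcal H$ of $F_{\rm lin}$ is $\kappa$-one-sided with $\kappa=O(1)$. Moreover $\lambda_{\min}(\mathcal H)\asymp\lambda$ and $\|\mathcal H\|\asymp L^{2k}$.*

*Proof.* For an operator $\mathcal A$ on matrices, let $\mathrm{tr}_2\mathcal A$ be the $r\times r$ matrix with entries $m^{-1}\sum_j\mathcal A_{(i,j),(i',j)}$. Then $\|\mathrm{tr}_2\mathcal A\|\le\|\mathcal A\|$ and $H^2=\mathrm{tr}_2(\mathcal H^2)$. So (5) is unchanged by complexification and by unitary changes of the row and column bases. We use the column basis $e^{ij\cdot x}$.

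**Step 1: coordinates.** Complete $V$ to an $N\times N$ matrix by adding an orthonormal basis of the complement of its row space. Call the added rows *spare*. Adjoin the identity on the shortcut row, labelled $n=0$. The resulting $r\times r$ matrix $U$ satisfies $\|UU^*-I\|\le\epsilon$. After a unitary change of the hidden rows, $U$ is Hermitian and $\|U-I\|\le\epsilon$. By (4),
$$\Lambda J=\mathcal BU+\mathcal B'.\tag{13}$$
Here $\mathcal B$ annihilates the spare rows. For $|n|_\infty\le R$ it sends entry $(n,j)$ to frequency $Ln+j$, with a weight $\asymp L^k\langle n\rangle^{-a}$. The operator $\mathcal B'$ acts only on hidden rows and produces only frequencies with $|n|_\infty>R$. It satisfies
$$\|\mathcal B'\|\lesssim L^kR^{-a}\le\epsilon\sqrt\lambda.$$

**Step 2: a banded model.** Put $\mathcal M=\Lambda^{-1}\mathcal D^*\mathcal D\Lambda^{-1}$, and let $\Pi$ project onto the hidden rows. Then
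$$\mathcal H=(\Lambda J)^*\mathcal M(\Lambda J)+\lambda\Pi.$$
By (1), $\mathcal M\asymp I$ as quadratic forms. The coefficients of $\mathcal D$ are smooth, so the entries $\mathcal M_{\xi\xi'}$ decay faster than any power of $|\xi-\xi'|$. Delete those with $|\xi-\xi'|_\infty\ge L/2$, and call the result $\mathcal M_0$. By Schur's test, $\|\mathcal M-\mathcal M_0\|$ is smaller than any inverse power of $m$.

Set $\mathcal H_0=\mathcal B^*\mathcal M_0\mathcal B+\lambda\Pi$. It couples distinct rows only if they are neighbors, meaning $|n-n'|_\infty=1$. The cross term $\mathcal B'^*\mathcal M_0\mathcal B$ involves only rows with $|n|_\infty>R-1$, where the weights of $\mathcal B$ are $O(\epsilon\sqrt\lambda)$. Consequently
$$\mathcal H=U\mathcal H_0U+\mathcal E,\qquad\|\mathcal E\|\lesssim\epsilon\lambda.\tag{14}$$

Let $g_n=L^{2k}\langle n\rangle^{-2a}+\lambda$, with $g=\lambda$ on spare rows. Then $\mathcal H_0\asymp\mathrm{diag}(g)$ as quadratic forms. With (14), this proves the two eigenvalue claims.

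**Step 3: stability of the model.** The operator $\mathcal H_0^2$ couples only frequencies at $\ell_\infty$-distance less than $L$. Hence $H_0=(\mathrm{tr}_2\mathcal H_0^2)^{1/2}$ is diagonal. Neighboring values of $g$ are comparable, so $\mathcal H_0$ maps each coordinate matrix in row $n$ to a matrix of Frobenius norm $\asymp g_n$. Thus $(H_0)_{nn}\asymp g_n$.

It follows that $\mathcal N=H_0^{-1/2}\mathcal H_0H_0^{-1/2}$ is Hermitian, has spectrum in a fixed interval $[c_2,C_2]$ with $c_2>0$, and couples only neighboring rows. For a large constant $n_0$, define the diagonal matrix
$$\Gamma_n=\big(L^{2k}(n_0+|n|)^{-2a}+\lambda\big)^{1/2},$$
with $\Gamma=\sqrt\lambda$ on spare rows. Neighboring entries have ratio $1+O(1/n_0)$, and each row has fewer than $3^d$ neighbors. So we can fix $n_0$ with $\|\Gamma^{-1}\mathcal N\Gamma-\mathcal N\|\le c_2/4$.

The matrix $Q=H_0^{-1/2}\Gamma$ and its inverse are bounded. For $\mathcal T_0=H_0^{-1}\mathcal H_0$ we have
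$$Q^{-1}\mathcal T_0Q=\Gamma^{-1}\mathcal N\Gamma,\qquad\mathrm{tr}_2(\mathcal T_0\mathcal T_0^*)=I.\tag{15}$$

**Step 4: perturbation.** By (14), $\mathcal H=UH_0\mathcal T_1$, where
$$\mathcal T_1=\mathcal T_0U+H_0^{-1}U^{-1}\mathcal E=\mathcal T_0+O(\epsilon).$$
Put $\Sigma=\mathrm{tr}_2(\mathcal T_1\mathcal T_1^*)=I+O(\epsilon)$. Then $H^2=UH_0\Sigma H_0U$, and so
$$\mathcal T=\mathrm{signm}(UH_0\Sigma^{1/2})\,\Sigma^{-1/2}\,\mathcal T_1=\mathcal T_0+O(\epsilon\log m).$$
The last equality uses Lemma 1 and $\mathrm{signm}(H_0)=I$.

Since $\epsilon\log m\to0$, (15) shows that $Q^{-1}\mathcal TQ$ is bounded and has Hermitian part at least $c_2/2$. Hence $\|e^{-\tau\mathcal T}\|\le\|Q\|\|Q^{-1}\|e^{-c_2\tau/2}$, which proves (5). $\square$

## A.5 PROOF OF THEOREM 1

Work on the event of Lemma 3.

**Approximation.** Choose $Y$, supported on the rows $|n|_\infty\le M$, so that $\mathcal BY$ agrees with $\Lambda u^*$ at the corresponding frequencies $\xi=Ln+j$. For $n\ne0$ we have $\langle\xi\rangle\asymp L\langle n\rangle$. Since $s-k\le a$,
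$$\lambda\|\Pi Y\|_F^2\lesssim\sum_{0<|n|_\infty\le M}\sum_j\Big(\frac{\langle n\rangle}M\Big)^{2a}\langle\xi\rangle^{2k}|\widehat{u^*}(\xi)|^2\lesssim(LM)^{-2(s-k)}.$$
Take $W=U^{-1}Y$. The omitted frequencies of $\Lambda u^*$ have norm $O((LM)^{-(s-k)})$, and so does $\mathcal B'W$. Taking the real part of $W$ in the original coordinates does not increase $F_{\rm lin}$. By (13),
$$F_{\rm lin}(W^*)\lesssim(LM)^{-2(s-k)}.\tag{16}$$
Also $\lambda\|W^*\|_F^2\lesssim F_{\rm lin}(0)\lesssim1$, so $\|W^*\|_F$ is at most a power of $m$.

**Linearization.** Fix $A$ and let $\|W\|_F\le m^A$. Below, $A'$ denotes exponents that do not depend on $\alpha\ge1$.

The preactivation $z_i=b_i(L\,\cdot)+w_i\cdot\phi/\alpha$ is almost surely a nonzero trigonometric polynomial for every $W$. Its zero set is null, so $W\mapsto u_W\in H^k$ is differentiable. The derivative is (4) with $\sigma'(z_i)$ in place of $\delta_i(L\,\cdot)$.

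Spatial derivatives of $\sigma'(z_i)$ up to order $k$ involve $\sigma^{(l)}$ with $l\le p$. These functions are locally Lipschitz for $l<p$. The step function $\sigma^{(p)}(z_i)$ differs from its initial value only where $|b_i(Lx)|\le m^{A'}/\alpha$, a set of expected measure $O(m^{A'}/\alpha)$. By Markov's inequality, with probability $1-O(1/m)$ and uniformly on the ball,
$$\|Du_W-J\|_{F\to H^k}\le m^{A'}\alpha^{-1/2}.$$
Integrating from $0$ to $W$ gives
$$\|u_W-JW\|_{H^k}+\|\nabla F(W)-\nabla F_{\rm lin}(W)\|_F\le m^{A'}\alpha^{-1/2}.\tag{17}$$

**Convergence.** By Lemma 4 we may apply Theorem 4 to $F_{\rm lin}$, treating (17) as a gradient error. The condition $m\ge Cr\ell^2$ holds for large $m$. Choose the constants in this order:

1. Choose $A_1$ so that $\nu_0\ge C\ell\|W^*\|_F$.
2. Choose $A_2$ so that $r\nu_T^2\|\mathcal H\|\le(LM)^{-2a}$. Then $\nu_T$ is still at least an inverse power of $m$.
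3. Choose $A_3$ so that (17) is below both $c\nu_T\lambda_{\min}(\mathcal H)/\ell$ and $(LM)^{-a}$ on the set $\|W-W^*\|\le4\nu_0$.

Theorem 4 gives $\|W_T-W^*\|_F^2\le r\nu_T^2$. With (16) and (17), this yields
$$\mathcal L(u_{W_T})\lesssim(LM)^{-2(s-k)}.$$
Finally, $(LM)^d\asymp m^2/\log^{p+12}m$ and $\mathsf C\asymp m^2$. $\square$

**Inexact steps.** On the same set, the gradient at one uniform collocation point has second moment at most a power of $m$. By Chebyshev's inequality, polynomially many points meet the tolerance of Theorem 4 at all steps, with probability $1-O(1/m)$. Along the trajectory, $G_t=\nu_tHX$ with $\|XX^\top-I\|\le\frac12$, so $G_t$ has polynomial condition number. Hence $O(\log m)$ iterations of $G\mapsto(3G-GG^\top G)/2$, started at $G_t/\|G_t\|_F$, compute its sign to the required accuracy.

## A.6 LOWER BOUNDS

**Proof of Theorem 2.** We count sign patterns on a shifted grid, as in Siegel (2023). For almost every fixed $x$, the value $\partial_1^ku(x)$ is a piecewise polynomial of bounded degree in the weights. Its pieces are determined by the signs of the preactivations.

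By Warren's theorem, $n'$ polynomials of bounded degree in $P$ variables have at most $(Cn')^P$ sign vectors. Apply this layer by layer (Bartlett et al., 1998). On $n$ such points, $\partial_1^ku$ has at most $(CnP)^{CP}$ sign vectors.

Take $\psi\in C_c^\infty((0,2\pi)^d)$ with $\partial_1^k\psi=1$ on a cube $\Omega_0$. For an integer $K$, put $n=K^d$. For $\tau\in\{\pm1\}^n$, let
$$u_\tau(x)=c'K^{-s}\sum_{l\in\{0,\dots,K-1\}^d}\tau_l\,\psi(Kx-2\pi l).$$
Disjoint supports and interpolation give $\|u_\tau\|_{H^s}\le1$ for small $c'$.

Suppose each $u_\tau$ has a network with loss at most $c''K^{-2(s-k)}$, where $c''$ is small. Consider the fraction of indices $l$ at which the sign of $\partial_1^ku((2\pi l+y)/K)$ differs from $\tau_l$. By (1), its average over $y\in\Omega_0$ and $\tau$ is at most $1/8$.

So for some $y$ outside the exceptional null set, at least half of all $\tau$ lie within Hamming distance $n/4$ of an attained sign vector. Each such ball contains at most $2^ne^{-n/8}$ points. Hence $e^{n/8}\le2(CnP)^{CP}$. This fails when $n$ is a large enough multiple of $P\log P$. $\square$

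**Proof of Theorem 3.** Work on the event of Lemma 3. Markov's inequality for polynomials gives, on $[0,\|\mathcal H\|]$,
$$|1-\pi(z)|\lesssim\min\{1,\,T^2z/\|\mathcal H\|\}\le T\sqrt{z/\|\mathcal H\|}.$$
We have $W_T=(1-\pi)(\mathcal H)W^*$ and $\|\mathcal H^{1/2}W^*\|_F\le\|f\|_{L^2}$. By Lemma 4,
$$\|W_T\|_F\lesssim TL^{-k}\|u^*\|_{H^k}.$$

Let $n_1=\lceil CT^{1/a}\rceil$ with $C$ large. Suppose first that $n_1\le R$. Take $u^*$ proportional to $\cos(Ln_1x_1)$, with unit $H^s$ norm. By (13), the component of $\Lambda JW_T$ at this frequency is $O(Tn_1^{-a})\|u^*\|_{H^k}$. This is less than half that of $\Lambda u^*$, so the loss is $\gtrsim(Ln_1)^{-2(s-k)}$.

If $n_1>R$, apply Theorem 2 to the linear model instead. In both cases, up to a power of $\log m$, the worst-case loss is at least
$$\big(m\min\{m,T^{d/a}\}\big)^{-2(s-k)/d}.$$
Write $T=m^z$. The ratio $(1+\min\{1,zd/a\})/(2+z)$ is largest at $z=0$ or $z=a/d$, so its maximum is $\theta$. Hence $m\min\{m,T^{d/a}\}\le(m^2T)^\theta$. Since $m^2T\asymp\mathsf C\log^3m$, the theorem follows. $\square$
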